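# Local Sampling Rules for Stochastic Boundary Value Problems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solution paths of a stochastic differential equation can be sampled by treating the path as the input of a model whose output, the driving noise, has a prescribed law. For initial value problems the density to be sampled is a product of nearest-neighbour factors. We determine when this remains true under a two-point boundary condition or, equivalently, when the solution is a Markov field. The dimension is arbitrary, the boundary condition is nonlinear, and the noise may be multiplicative, non-commuting and degenerate. For uniquely solvable hypoelliptic problems with positive transition densities, in which the path determines the noise, the product form holds exactly when a boundary determinant transforms by a character of the holonomy group of the equation. As an application we classify periodic problems: the solution is a Markov field if and only if a global change of variables turns the equation into a cascade of linear equations.

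**Key words.** Models with Random Input, Stochastic Boundary Value Problems, Markov Fields, Holonomy

**AMS subject classifications.** 60H10, 60G60, 65C05, 93B27

## 1. Introduction

Markov chain Monte Carlo requires a target density that can be evaluated up to a constant. On a space of paths it is particularly convenient when this density is a product of factors involving only neighbouring time points. Disjoint pieces of a path can then be updated simultaneously, each with its own accept-reject decision.

Mahmutoglu, Erdogan and Demir [14] proposed a way of sampling the input of a model $h$ so that its output has a prescribed density. They divide that density by a *probing term*, the output density produced by uniform inputs. For a stochastic differential equation they let $h$ send a path to its driving noise, and they find that the probing term is a product over time steps. They also suggest that the method is well suited to stochastic boundary value problems, where time stepping is unavailable. This raises the question studied here: for which equations and boundary conditions does a product rule exist?

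In probabilistic terms, one asks when the solution is a Markov field. This problem goes back to Ocone and Pardoux [16], who established the property for certain linear equations. Nualart and Pardoux [15] proved that for scalar equations with additive noise and coupled boundary values it holds only for affine drift. Alabert, Ferrante and Nualart [1] settled the scalar case with multiplicative noise by reducing conditional independence to the factorization of a Jacobian; see also [5]. In higher dimension there are results for triangular systems [4] and a planar linear counterexample [6]. We know of no general criterion for state-dependent noise beyond dimension one.

The obstacle is that non-commuting noise cannot be made additive by a change of variables. One must understand which Jacobians the flow can have along paths with given endpoints. We show that, as far as polynomial identities can tell, they fill out a coset of a single matrix group, the holonomy group of the equation (Theorem 4.3). This has three consequences.

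- For uniquely solvable problems we obtain a deterministic necessary and sufficient condition for the Markov field property (Theorem 4.4).
- For analytic problems the condition stays necessary when uniqueness holds only with positive probability, however one chooses among multiple solutions (Theorem 4.7).
- For periodic problems the condition forces a global normal form (Theorem 5.3).

Our starting point, Theorem 4.1, is a formula of Kac–Rice type [2], for which we claim no conceptual novelty. Solution paths, conditioned laws and their simulation are also the subject of the recent preprint [20]. The use of factorization follows [1, 6]. The holonomy group is built from the zero-time orbits of control theory [18], and its Zariski closure plays the role of the algebraic hull of a cocycle [19].

We first collect the background and examine a discrete example. We then prove the general criterion and apply it to periodic boundary conditions.

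## 2. Background

Consider the Stratonovich problem
$$
dX_t=V_0(X_t)\,dt+\sum_{i=1}^r V_i(X_t)\circ dW^i_t,\qquad g(X_0,X_T)=0. \tag{2.1}
$$
The fields $V_i$ are smooth on $\mathbb R^d$. They and the Itô correction $\sum_{i\ge1}DV_i\,V_i$ have bounded derivatives of all positive orders. The equation then generates a flow of diffeomorphisms $\phi_{s,t}$ with independent increments, whose $C^2$ norms on compact sets have all moments [12]. Write $\phi_t=\phi_{0,t}$, and $V_w=V_0+\sum w_iV_i$ for $w\in\mathbb R^r$.

The state space is a connected open set $E\subseteq\mathbb R^d$ that is mapped onto itself by $\phi_{s,t}$ and by the flows of all $V_w$. The map $g:E\times E\to\mathbb R^d$ is smooth, and $Dg=(g_1,g_2)$ has rank $d$ on $M=\{g=0\}$. Let $m$ be surface measure on $M$ divided by $\det(Dg\,Dg^{\mathsf T})^{1/2}$. For $u\in M$ put
$$
\Delta_u(J)=\det\big(g_1(u)+g_2(u)J\big).
$$

**Definition 2.1.** A *branch* is a path $t\mapsto\phi_t(x)$ with $(x,\phi_T(x))\in M$. A *solution* is a randomly chosen branch. The choice may depend on all of $W$ and on additional randomness.

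**Definition 2.2.** A process $X$ is a *Markov field* if, for all $0\le s<t\le T$, its restrictions to $[s,t]$ and to $[0,T]\setminus(s,t)$ are conditionally independent given $(X_s,X_t)$.

Let $\mathfrak h$ be the smallest Lie algebra of vector fields that contains $V_1,\dots,V_r$ and is stable under brackets with $V_0$. We assume throughout:

- **(H1)** $V_1,\dots,V_r$ are linearly independent at almost every point of $E$.
- **(H2)** The fields in $\mathfrak h$ span $\mathbb R^d$ at every point of $E$.
- **(H3)** The transition density $p_t(x,y)$ is positive for $t>0$ and $x,y\in E$.

Condition (H1) makes the noise a function of the path, as in [14], and (H2) is Hörmander's condition. Both (H2) and (H3) hold when $V_1,\dots,V_r$ alone are bracket generating [3].

**Lemma 2.3.** *For $t>0$ there are finite measures $\mu_t^{x,y}$ on $GL_d(\mathbb R)$, weakly continuous in $(x,y)\in E^2$ and of mass $p_t(x,y)$, such that*
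$$
\Pr\big(\phi_t(x)\in dy,\ D\phi_t(x)\in dJ\big)=dy\,\mu_t^{x,y}(dJ).
$$

*Proof.* By (H2), the inverse Malliavin matrix of $\phi_t(x)$ has all moments, locally uniformly in $x$ [13]. Let $f$ be smooth with compact support, or let $f(J)=1+|J|^2+|J^{-1}|^2$. Integration by parts shows that $\mathbb E[f(D\phi_t(x))e^{i\xi\cdot\phi_t(x)}]$ decays faster than any power of $|\xi|$, locally uniformly in $x$. Fourier inversion gives a jointly continuous density, which is positive and linear in $f$. The compactly supported functions define $\mu_t^{x,y}$, and the last function gives tightness. ∎

**Definition 2.4.** Let $\mathcal D_t$ be the set of compositions $e^{t_nV_{w_n}}\circ\dots\circ e^{t_1V_{w_1}}$ with real times $t_j$ summing to $t$. Put
$$
H_t(x,y)=\{D\psi(x):\psi\in\mathcal D_t,\ \psi(x)=y\}.
$$
The *holonomy group* at a base point $o\in E$ is $G=H_0(o,o)$.

**Lemma 2.5.** *For every $x\in E$ there is a smooth family $\psi_y\in\mathcal D_0$, defined for $y$ near $x$, with $\psi_y(x)=y$. It is analytic if the fields are.*

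*Proof.* The fields $\partial_t+V_w$ are bracket generating on $\mathbb R\times E$. Hence some composition of $d+1$ of their flows, applied to $(0,x)$, is a local diffeomorphism as a function of the running times near some choice of these times [11]. Follow it by the inverse of the composition at that choice, and apply the inverse function theorem. ∎

Thus $\mathcal D_0$ is transitive on $E$, and elements of $H_t(x,y)$ can locally be chosen smoothly in $(t,x,y)$. Moreover,
$$
H_t(x,y)=e'Ge^{-1}\qquad\text{for } e\in H_s(o,x),\ e'\in H_{s+t}(o,y). \tag{2.2}
$$

We also use the support theorem [17], applied by localization to the flow and its Jacobian. It says that the support of $(\phi_t(x),D\phi_t(x))$ is the closure of the set of pairs $(\psi(x),D\psi(x))$, where $\psi\in\mathcal D_t$ has all running times positive.

## 3. An Illustrative Example

Consider the scalar Euler scheme
$$
x_i=x_{i-1}+b(x_{i-1})\delta+a(x_{i-1})y_i,\qquad g(x_0,x_N)=0,
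$$
and let $h$ send the path $x$ to the noise $y$. The derivative of step $i$ is $J_i=1+b'(x_{i-1})\delta+a'(x_{i-1})y_i$. If $h$ is bijective, the noise has density $f$ when the path has density
$$
f(h(x))\,\frac{|g_1+g_2J_N\cdots J_1|}{\prod_{i=0}^{N-1}|a(x_i)|}
$$
with respect to $m\otimes dx_1\cdots dx_{N-1}$. The denominator is the probing term of [14]. The numerator comes from the boundary condition and involves the whole path.

Take $a=1$, $g=x_0+x_N$, $N\ge4$ and $\delta\sup|b'|<1$. With $\Pi=\prod J_i$ and $\ell=\delta b''/(1+\delta b')$,
$$
\partial_{x_1}\partial_{x_3}\log(1+\Pi)=\frac{\Pi\,\ell(x_1)\ell(x_3)}{(1+\Pi)^2}.
$$
So no nearest-neighbour rule exists unless $b$ is affine.

For geometric Brownian motion, however, $J_i=x_i/x_{i-1}$. The product telescopes, and the numerator depends on the endpoints alone. What matters is therefore how much the Jacobian can vary once the endpoints are fixed. In continuous time this is measured by $G$.

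## 4. Locality of the Probing Term

Given a partition $0=t_0<\dots<t_n=T$, attach to each branch its *marks*
$$
x_j=\phi_{t_j}(x_0),\qquad J_j=D\phi_{t_{j-1},t_j}(x_{j-1}),\qquad u=(x_0,x_n).
$$
Let $\Lambda(A)$ be the expected number of branches with property $A$.

**Theorem 4.1.** *Under $\Lambda$ the marks are distributed as*
$$
|\Delta_u(J_n\cdots J_1)|\;m(du)\,dx_1\cdots dx_{n-1}\prod_{j=1}^n\mu_{t_j-t_{j-1}}^{x_{j-1},x_j}(dJ_j). \tag{4.1}
$$

*Proof.* Take a chart $v\mapsto(x(v),y(v))$ of $M$ and a ball $K$ with compact closure in its domain. Put $F(v)=\phi_T(x(v))-y(v)$, so that branches are zeros of $F$. Computing the angle between $T_uM$ and the graph of $J$ in two ways gives
$$
|\det(J\,Dx-Dy)|\,dv=|\Delta_u(J)|\,m(du).
$$

The density of $F(v)$ is bounded near $0$, uniformly on $K$. By Fatou's lemma,
$$
\liminf_{\varepsilon\to0}\varepsilon^{-d}\operatorname{Leb}\{v\in K:|F(v)|<\varepsilon\}<\infty\quad\text{a.s.}
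$$
A zero with singular derivative would make this limit infinite. Hence $\Lambda(\Delta=0)=0$.

Let $\Psi(v,x_1,\dots,x_{n-1},J_1,\dots,J_n)$ be continuous with compact support in $\{v\in K,\ \Delta\neq0\}$. Evaluate it along the path from $x(v)$, and put $N(z)=\sum_{F(v)=z}\Psi$. At contributing points $DF^{-1}$ is bounded by a constant, so these points are separated by at least $c/(1+\|F\|_{C^2(K)})$. Thus
$$
|N(z)|\le C(1+\|F\|_{C^2(K)})^d,
$$
and $N$ is continuous by the inverse function theorem. It follows that $\mathbb EN(z)$ is continuous.

By the area formula and the independence of the increments, for almost every small $z$ the value $\mathbb EN(z)$ is the integral of $\Psi$ against (4.1), with $x_n+z$ replacing $x_n$ in the last factor. This integral is continuous in $z$ by Lemma 2.3. Let $z\to0$. ∎

**Corollary 4.2.** *$\Lambda$-almost everywhere, the noise increments and the Jacobian over any interval are measurable functions of the path on that interval. For $0<s<t<T$, let $\omega$ be the path on $[s,t]$, let $a,b$ be its endpoints, and let $\eta$ be the path outside $(s,t)$. Then*
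$$
\Lambda(d\eta,d\omega)=|\Delta|\;Q(d\eta)\,P^{a,b}(d\omega), \tag{4.2}
$$
*where $P^{a,b}$ is the bridge law of the ordinary diffusion, and $Q$ is equivalent to the $\eta$-marginal of $\Lambda$.*

*Proof.* Lemma 2.3 and Theorem 4.1 hold, with the same proofs, when each Jacobian is paired with the corresponding increment of $W$. Apply them to all partitions containing $s$ and $t$. The factors belonging to $[s,t]$ are the finite-dimensional laws of the ordinary diffusion from $a$, together with its noise and Jacobian. The weight $|\Delta|$ depends only on the marks of the partition $0<s<t<T$. Hence, given the outside data, the inside data have conditional law proportional to $|\Delta|\,P^{a,b}$.

The ordinary diffusion spends zero time where $V_1,\dots,V_r$ are dependent, by (H1). Its noise is therefore recovered by integrating the left inverse of $(V_1,\dots,V_r)$ against its martingale part, and the noise and starting point determine the Jacobian. Absolute continuity transfers this to $\Lambda$ on interior intervals. Continuity in time covers the intervals containing $0$ or $T$. ∎

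The next theorem is the main tool. A bar denotes Zariski closure in $GL_d(\mathbb R)$, that is, the common zero set of all polynomials vanishing on the given set.

**Theorem 4.3.** *For all $t>0$ and $x,y\in E$,*
$$
\overline{\operatorname{supp}\mu_t^{x,y}}=\overline{H_t(x,y)}.
$$

*Proof.* Fix $k$ and put $\rho(J)=\bigoplus_{j=0}^kJ^{\otimes j}$. This map is multiplicative, and the polynomials of degree at most $k$ are the linear functionals of $\rho(J)$. It suffices to prove that
$$
S_t(x,y)=\operatorname{span}\rho(\operatorname{supp}\mu_t^{x,y})\quad\text{and}\quad S'_t(x,y)=\operatorname{span}\rho(H_t(x,y))
$$
coincide.

*Step 1: $S\subseteq S'$.* By (2.2), $S'_t(x,y)$ varies continuously with $y$. So $\{(y,J):\rho(J)\in S'_t(x,y)\}$ is closed in $E\times GL_d(\mathbb R)$. By the support theorem it has probability one. This proves the inclusion for almost every $y$, and weak continuity extends it to every $y$.

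*Step 2: short times.* For bounded continuous $f\ge0$,
$$
\mu_{s+t}^{x,z}(f)\ge\int dy\iint f(J'J)\,\mu_s^{y,z}(dJ')\,\mu_t^{x,y}(dJ).
$$
Indeed, equality holds for almost every $z$, and Fatou's lemma gives the inequality for all $z$. The inner integral is continuous in $y$, so for every $y$
$$
S_s(y,z)\,S_t(x,y)\subseteq S_{s+t}(x,z). \tag{4.3}
$$
By (H3), each of these spaces contains an invertible element. Multiplying on both sides shows that
$$
\dim S_t(x,y)\le\dim S_{t'}(x',y')\qquad\text{whenever }t<t'.
$$
Choose $(\varepsilon,x',y')$ minimizing this dimension. Then all $S_t(x,y)$ with $t<\varepsilon$ have the same dimension.

For $0<t<\varepsilon$, call an invertible matrix $J$ an *arrow* of type $(t,x,y)$ if $\rho(J)\in S_t(x,y)$. Arrows of every type exist. If $s+t<\varepsilon$ and $J,J'$ are arrows of types $(t,x,y)$ and $(s,y,z)$, comparison of dimensions in (4.3) gives
$$
\rho(J')\,S_t(x,y)=S_{s+t}(x,z)=S_s(y,z)\,\rho(J). \tag{4.4}
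$$

Supports are lower semicontinuous under weak convergence. Since the dimension is constant, $S_t(x,y)$ is continuous in $y$ for $t<\varepsilon$. The set $\{(y,J):\rho(J)\in S_t(x,y)\}$ is therefore closed, and it has probability one. By the support theorem, every Jacobian of $e^{tV_w}$ with $0<t<\varepsilon$ is an arrow.

*Step 3: $S'\subseteq S$.* For arbitrary $t>0$ put
$$
U_t(x,y)=\operatorname{span}\big[S_{s_n}(x_{n-1},y)\cdots S_{s_1}(x,x_1)\big],\qquad 0<s_j<\varepsilon,\quad\sum s_j=t.
$$
By (4.4), a factor may be split in two through any intermediate point. Passing to a fine common refinement and then moving the intermediate points one at a time shows that $U_t(x,y)$ does not depend on the choices. By (4.3), $U_t\subseteq S_t$. Taking the first or last factor short in (4.4) gives, for arrows $J',J$ of duration $s$ with matching endpoints,
$$
\rho(J')\,U_t(x,y)=U_{t+s}(x,z),\qquad U_t(y,z)\,\rho(J)=U_{t+s}(x,z). \tag{4.5}
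$$

Let $\psi\in\mathcal D_t$ with $\psi(x)=y$. Its Jacobian at $x$ is a product of arrows and inverses of arrows. Choose $q$ so large that adding any partial sum of their signed durations leaves it positive. Applying (4.5) factor by factor gives
$$
\rho(D\psi(x))\,U_q(x,x)=U_{q+t}(x,y).
$$
Let $L$ be a product of arrows leading from $x$ to $x$ in total time $q$. Then $\rho(L)\in U_q(x,x)$ and $U_{q+t}(x,y)=U_t(x,y)\rho(L)$. Cancelling $\rho(L)$ yields $\rho(D\psi(x))\in U_t(x,y)\subseteq S_t(x,y)$. ∎

In particular, if branches exist with positive probability, Theorems 4.1 and 4.3 give
$$
\Delta_u(J)\neq0\quad\text{for some }u=(x,y)\in M\text{ and }J\in H_T(x,y). \tag{4.6}
$$

**Theorem 4.4.** *Suppose that (2.1) has exactly one branch $X$ almost surely. The following are equivalent.*

*(a) $X$ is a Markov field.*

*(b) The conditional independence in Definition 2.2 holds for one pair $0<s<t<T$.*

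*(c) For every partition, $(X_{t_0},\dots,X_{t_n})$ has a density of the form $c(x_0,x_n)\prod_j\kappa_j(x_{j-1},x_j)$ with respect to $m\otimes dx_1\cdots dx_{n-1}$.*

*(d) There is a homomorphism $\chi:G\to(0,\infty)$ such that*
$$
|\Delta_u(e'\gamma e^{-1})|=\chi(\gamma)\,|\Delta_u(e'e^{-1})| \tag{4.7}
$$
*for all $u=(x,y)\in M$, $e\in H_0(o,x)$, $e'\in H_T(o,y)$ and $\gamma\in G$.*

*Proof.* The law of $X$ is $\Lambda$. The implications (c)⇒(a)⇒(b) are immediate.

*(b)⇒(d).* Use the partition $0<s<t<T$, and put
$$
\zeta=(u,J_1,J_3),\qquad R(\zeta,J_2)=|\Delta_u(J_3J_2J_1)|.
$$
By Corollary 4.2, $\zeta$ and $J_2$ are conditionally independent given $(X_s,X_t)=(a,b)$. Their conditional law has density proportional to $R$ with respect to the product of
$$
m(du)\,\mu_s^{x,a}(dJ_1)\,\mu_{T-t}^{b,y}(dJ_3)\qquad\text{and}\qquad\mu_{t-s}^{a,b}(dJ_2).
$$
Fix a typical $(a,b)$. Then $R$ is almost everywhere a product, so
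$$
R(\zeta,J_2')\,R(\zeta',J_2)=R(\zeta,J_2)\,R(\zeta',J_2') \tag{4.8}
$$
almost everywhere. By continuity it holds on the supports. By Lemma 2.3, the support of the first measure contains every $(u,J_1,J_3)$ with $u\in M$ and with $J_1,J_3$ in the supports of their respective measures. For fixed $u,u'$, the square of (4.8) is polynomial in the six matrices. Theorem 4.3 therefore extends (4.8) to all matrices in the corresponding sets $H$.

Fix $J_2\in H_{t-s}(a,b)$ and $L\in H_s(o,a)$. Given $u,e,e',\gamma$, substitute
$$
J_1=Le^{-1},\qquad J_3=e'(J_2L)^{-1},\qquad J_2'=J_2L\gamma L^{-1}.
$$
Then $R(\zeta,J_2)=|\Delta_u(e'e^{-1})|$ and $R(\zeta,J_2')=|\Delta_u(e'\gamma e^{-1})|$. By (4.6) we can fix $\zeta'$ with $R(\zeta',J_2)\ne0$. Now (4.8) is (4.7), with $\chi(\gamma)=R(\zeta',J_2')/R(\zeta',J_2)$. Replacing $e'$ by $e'\gamma'$ in (4.7) shows that $\chi(\gamma'\gamma)=\chi(\gamma')\chi(\gamma)$. Since $\chi(I)=1$, the function $\chi$ is positive.

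*(d)⇒(c).* By (4.6) and (4.7), $\chi$ is the absolute value of a polynomial. This extends $\chi$ to the group $\overline G$. Both (4.7) and multiplicativity persist there, because their squares are polynomial identities.

Choose measurable maps $x\mapsto e_j(x)\in H_{t_j}(o,x)$. By Theorem 4.3 and (2.2),
$$
\gamma_j=e_j(x_j)^{-1}J_j\,e_{j-1}(x_{j-1})\in\overline G
$$
almost everywhere in (4.1). Hence
$$
|\Delta_u(J_n\cdots J_1)|=|\Delta_u(e_n(x_n)e_0(x_0)^{-1})|\prod_j\chi(\gamma_j).
$$
Integrating out each $J_j$ in (4.1) gives (c). ∎

When (d) fails, refining the time grid does not remove the error of a product rule. Along any increasing sequence of partitions with dense union, the total variation distance from the true grid law to the laws of the form (c) has a positive lower limit. Otherwise (b) would hold, because the density identity expressing conditional independence passes to $L^1$ limits on each fixed partition.

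The two extreme cases are easy to describe. If $G$ is trivial, as for right-invariant equations on a Lie group, then (d) holds for every boundary condition. At the other extreme only the classical problems remain.

**Corollary 4.5.** *In Theorem 4.4, suppose that $\overline G=GL_d(\mathbb R)$. Then $X$ is a Markov field if and only if the boundary condition prescribes $X_0$ or prescribes $X_T$.*

*Proof.* Assume (d). The polynomial $\Delta_u$ is not identically zero, since $Dg(u)$ has rank $d$. By (4.7) on $\overline G$, it has no zero on $GL_d(\mathbb R)$. If $(v,w)\in T_uM$ with $v,w\neq0$, an invertible $J$ with $Jv=w$ would be such a zero. So $T_uM$ is $0\times\mathbb R^d$ or $\mathbb R^d\times0$.

These cases give $\chi=1$ and $\chi=|\det|$ respectively, so the same case occurs for every $u$. Thus $M$ is a union of slices $\{x\}\times E$, or a union of slices $E\times\{y\}$. Uniqueness leaves one slice. Conversely, either kind of slice satisfies (d). ∎

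For $d=1$ the group $G\subseteq(0,\infty)$ is trivial or Zariski dense, which explains the dichotomy found in [1, 15].

The path-to-noise map can be many-to-one, and one might hope to obtain a product rule by choosing suitably among the branches. For analytic problems, a little uniqueness rules this out.

**Lemma 4.6.** *Let $E$ be simply connected and let the fields be analytic on $E$. Then $G$ is a connected Lie group with Lie algebra*
$$
\mathfrak g=\{DY(o):Y\in\mathfrak h,\ Y(o)=0\}. \tag{4.9}
$$
*The measure $\mu_t^{x,y}$ is absolutely continuous on the manifold $H_t(x,y)$ for every $x$ and almost every $y$, and also for every $y$ and almost every $x$.*

*Proof.* Lift $\partial_t+V_w$ to $\mathbb R\times E\times GL_d(\mathbb R)$ by adding the component $DV_w(x)J$. By the Hermann–Nagano theorem [11], the orbits of these analytic fields are the maximal integral manifolds of the Lie algebra they generate. Right translations permute the orbits transitively, so the orbits form a foliation.

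The leaf through $(0,x,I)$ is $\{(t,y,J):J\in H_t(x,y)\}$. By Lemma 2.5 it is a principal bundle over $\mathbb R\times E$. The leaf is connected and the base is simply connected, so the fibres are connected. The vertical tangent space at $(0,o,I)$ is (4.9).

By Itô's formula in foliated charts, $(t,\phi_t(x),D\phi_t(x))$ stays in this leaf. Its generator is bracket generating there, so Hörmander's theorem [7] gives a density for $t>0$. This proves the assertion for fixed $x$.

For fixed $y$, Theorem 4.1 for the terminal value problem identifies $|\det J|\,dx\,\mu_t^{x,y}(dJ)$ as the joint law of $x=\phi_t^{-1}(y)$ and $J=D\phi_t(x)$. The inverse map has the law of the time-$t$ flow of $-V_0,\dots,-V_r$, and the same argument applies. ∎

**Theorem 4.7.** *In the setting of Lemma 4.6, let $g$ be analytic and $M$ connected. Suppose that with positive probability there is exactly one branch. If some solution is a Markov field, then (d) holds.*

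*Proof.* The law of a solution is at most $\Lambda$. It equals $\Lambda$ on the set $\mathcal U$ of paths whose noise has exactly one branch, and $\Lambda(\mathcal U)>0$. Fix $0<s<t<T$. By (4.2) and conditional independence, for a set of endpoints $(a,b)$ of positive measure we have
$$
|\Delta|=\alpha(\eta)\beta(\omega)
$$
on a set of pairs $(\eta,\omega)$ of positive product measure. Two applications of the Cauchy–Schwarz inequality show that the quadruples $(\eta,\eta',\omega,\omega')$ whose four pairs all lie in this set also have positive measure. They satisfy (4.8).

For fixed $(a,b)$, the square of (4.8) is an analytic equation on a connected analytic manifold, namely a bundle over $M\times M$ with fibre $G^6$. By Lemma 4.6, for almost every $(a,b)$ the marks of the quadruple have an absolutely continuous distribution on this manifold. Hence (4.8) holds identically, and (d) follows as in Theorem 4.4. ∎

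Some uniqueness is needed for conclusions of this kind. Consider $dX=\sin X\,dt+dW$ with $X_0+X_T\in\{0,2\pi\}$. The flow acts on the circle by Möbius maps. There are always two branches, corresponding to the two fixed points of $-\phi_T$, and their Jacobians satisfy $JJ'=1$. Thus $(1+J)^{-1}+(1+J')^{-1}=1$. Choosing the branches with these probabilities cancels the determinant in (4.1) and produces a Markov field, although (4.7) fails on both components of $M$.

## 5. An Application: Periodic Boundary Conditions

We now take $g(x,y)=y-x$, so that $\Delta_u(J)=\det(J-I)$. Call an equation for $Z=(Z^1,\dots,Z^\ell)$, with vector blocks $Z^j$, a *linear cascade* if it has the form
$$
dZ^j=\big(A_jZ^j+b_j(Z^1,\dots,Z^{j-1})\big)dt+\sum_{i=1}^r\sigma_{ij}(Z^1,\dots,Z^{j-1})\circ dW^i. \tag{5.1}
$$
Here the matrices $A_j$ are constant and the functions $b_j,\sigma_{ij}$ are smooth. Given the earlier blocks, each block solves a linear equation with additive noise.

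We need two lemmas. Put $\mathcal D=\bigcup_t\mathcal D_t$ and $\Gamma=\bigcup_tH_t(o,o)$. These groups normalize $\mathcal D_0$ and $G$ respectively.

**Lemma 5.1.** *Let $\mathcal E$ be a vector bundle obtained from $TE$ by taking $\mathcal D$-invariant subbundles, quotients, sums and duals. Every $\Gamma$-invariant subspace of $\mathcal E_o$ extends to a smooth $\mathcal D$-invariant subbundle. If $G$ fixes the subspace pointwise, its vectors extend to smooth $\mathcal D_0$-invariant sections. Every element of $\mathcal D_t$ acts on these sections by $e^{tB}$, for one constant matrix $B$.*

*Proof.* Transport the subspace, or its vectors, by $\mathcal D_0$. The invariance assumptions make the result well defined and invariant, and Lemma 2.5 makes it smooth. Since $\mathcal D_0$ is normal, $\mathcal D_t$ preserves the resulting finite-dimensional space of sections, and its action depends only on $t$. This action is a one-parameter group. It is continuous because the flow of $V_0$ realizes it. ∎

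The second lemma extends Jacobson's theorem that a Lie algebra with an invertible derivation is nilpotent [9] to a statement about possibly infinite-dimensional algebras of vector fields. We use his form of Engel's theorem [10, Ch. II]: a set of nilpotent matrices closed under commutators is simultaneously strictly triangularizable.

**Lemma 5.2.** *Let $\mathfrak a$ be a Lie algebra of vector fields on a manifold $F$, with $\mathfrak a(o)=T_oF\neq0$. Suppose that every field in $\mathfrak a$ vanishing at $o$ has nilpotent linearization there. Suppose also that a field $Y_0$ vanishes at $o$ with invertible linearization, and that $[Y_0,\mathfrak a]\subseteq\mathfrak a$. Then $[\mathfrak a,\mathfrak a](o)\ne T_oF$.*

*Proof.* Let $\mathfrak a_o$ be the subalgebra of fields vanishing at $o$. Its elements and $Y_0$ act on $\mathfrak a/\mathfrak a_o=T_oF$ by minus their linearizations. Choose $\mathfrak n$ maximal among the proper $Y_0$-invariant subalgebras containing $\mathfrak a_o$. Let $\varrho$ denote the action of $\mathfrak n$ and $Y_0$ on the finite-dimensional space $\mathfrak a/\mathfrak n$.

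Decompose the complexification of $\varrho(\mathfrak n)$ into generalized eigenspaces of $\operatorname{ad}\varrho(Y_0)$. An element belonging to a nonzero eigenvalue shifts the generalized eigenspaces of $\varrho(Y_0)$, so it is nilpotent.

The space $\varrho(\mathfrak n)/\varrho(\mathfrak a_o)$ is a quotient of $\mathfrak n/\mathfrak a_o$, on which $Y_0$ acts invertibly. Hence the generalized null space lies in the complexification of $\varrho(\mathfrak a_o)$. This consists of nilpotent matrices, by hypothesis and Engel's theorem.

The union of the generalized eigenspaces is closed under commutators. Therefore $\varrho(\mathfrak n)$ has a nonzero common kernel. This means that the normalizer of $\mathfrak n$ in $\mathfrak a$ is strictly larger than $\mathfrak n$. The normalizer is a $Y_0$-invariant subalgebra, so by maximality $\mathfrak n$ is an ideal.

Now $\mathfrak a/\mathfrak n$ is a nonzero finite-dimensional Lie algebra with an invertible derivation. It is nilpotent, so $[\mathfrak a,\mathfrak a]+\mathfrak n\neq\mathfrak a$. Since $\mathfrak a_o\subseteq\mathfrak n$, the claim follows. ∎

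**Theorem 5.3.** *Let $E$ be simply connected, and suppose that a periodic branch exists almost surely. Assume either that it is almost surely unique, or that the fields are analytic and it is unique with positive probability. The following are equivalent.*

*(i) Some periodic solution is a Markov field.*

*(ii) Every element of $G$ is unipotent.*

*(iii) A diffeomorphism $E\to\mathbb R^d$ transforms the equation into a linear cascade.*

*When these conditions hold, the periodic solution is almost surely unique.*

*Proof.* By (4.6), we may choose the base point so that $\det(P-I)\neq0$ for some $P\in H_T(o,o)$.

*(i)⇒(ii).* Let $\mathbf G$ and $\mathbf\Gamma$ be the Zariski closures of $G$ and $\Gamma$ in $GL_d(\mathbb C)$. We first show that both are connected. With $\mathbf G^0$ the identity component, Lemma 2.5 makes
$$
\{(t,y,e\mathbf G^0):e\in H_t(o,y)\}
$$
a finite covering of $\mathbb R\times E$. It is path connected, since each composition in $\mathcal D$ can be run through continuously. As the base is simply connected, the covering has one sheet, and $\mathbf G=\mathbf G^0$. Consequently $H_t(o,o)$ lies in one component of $\mathbf\Gamma$. That component is locally constant in $t$, so $\mathbf\Gamma$ is connected too.

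By Theorem 4.4 or 4.7, the polynomial $\det(P\gamma-I)^2/\det(P-I)^2$ is multiplicative on $G$, and hence on $\mathbf G$. It therefore has no zero on $\mathbf G$.

We use the following facts about connected complex linear algebraic groups [8]. Every element and every torus lies in a Borel subgroup. Borel subgroups are conjugate and triangularizable. A group whose maximal tori are trivial is unipotent.

Choose a Borel subgroup of $\mathbf\Gamma$ containing $P$. Since $\mathbf G$ is normal, this subgroup contains a maximal torus of $\mathbf G$. For $\gamma$ in the torus, triangular form gives
$$
\det(P\gamma-I)=\prod_{i=1}^d\big(\lambda_i\,\omega_i(\gamma)-1\big),
$$
where $\lambda_i\neq0$ and the $\omega_i$ are the weights of the torus. A nontrivial weight takes every nonzero complex value and would produce a zero. So the torus is trivial and $\mathbf G$ is unipotent.

*(ii)⇒(iii).* Put $N_0=0$ and
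$$
N_{j+1}=\{v:(\gamma-I)v\in N_j\text{ for all }\gamma\in G\}.
$$
This flag is $\Gamma$-invariant, and it reaches $\mathbb R^d$ by Kolchin's theorem [8]. By Lemma 5.1 it extends to a flag of subbundles. The bundle $\bigoplus N_{j+1}/N_j$ is spanned by $\mathcal D_0$-invariant sections, on which $\mathcal D_t$ acts by some $e^{tA}$. The matrices $P$ and $e^{TA}$ have the same eigenvalues, so $A$ is invertible.

Let $\mathfrak l$ be the Lie algebra generated by the fields $\psi_*V_i$, for $\psi\in\mathcal D$ and $0\le i\le r$. Each $Y\in\mathfrak l$ preserves the flag, and its Lie derivative acts on the invariant sections as $-\tau(Y)A$. Here $\tau$ is linear and vanishes on brackets. It equals $1$ on $\psi_*V_0$ and $0$ on the other generators. Thus $\mathfrak k=\ker\tau$ is a $\mathcal D$-invariant ideal containing $\mathfrak h$.

If $Y\in\mathfrak l$ vanishes at $o$, then $DY(o)$ has the eigenvalues of $\tau(Y)A$. In particular it is nilpotent when $Y\in\mathfrak k$. By (H2) there is a field $Y_0\in V_0+\mathfrak h$ vanishing at $o$, and $DY_0(o)$ is invertible.

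We construct the blocks of (5.1) inductively, starting from $n=0$. Suppose that $\pi:E\to\mathbb R^n$ is a surjective submersion under which the equation projects to a linear cascade. The group $\mathcal D$ permutes the fibres, so Lemma 2.5 provides local trivializations. As the base is contractible,
$$
E\cong\mathbb R^n\times F,\qquad F=\pi^{-1}(\pi(o)).
$$
Hence the fibres are connected and simply connected. If $n=d$, then $\pi$ is the required diffeomorphism.

Let $n<d$. All fields in $\mathfrak l$ are projectable, so those that are vertical at $o$ are tangent to $F$. Let $\mathfrak a$ consist of the restrictions to $F$ of the fields in $\mathfrak k$ tangent to $F$. Together with $Y_0$, it satisfies the hypotheses of Lemma 5.2. The annihilator of $[\mathfrak a,\mathfrak a](o)$ in $T_o^*F$ is therefore nonzero, and it is $\Gamma$-invariant. Since $G$ is unipotent and normal in $\Gamma$, the $G$-fixed part of this annihilator is also nonzero and $\Gamma$-invariant.

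By Lemma 5.1, a basis of this fixed part extends to a column $\theta$ of pointwise independent, $\mathcal D_0$-invariant one-forms along the fibres. Differentiating the action of $e^{tV_w}$ gives
$$
L_{V_0}\theta=A'\theta,\qquad L_{V_i}\theta=0\quad(i\ge1) \tag{5.2}
$$
for a constant matrix $A'$. Hence $L_Y\theta=0$ for all $Y\in\mathfrak h$. If $Y,Y'\in\mathfrak h$ are tangent to $F$, it follows that
$$
d\theta(Y,Y')=Y\theta(Y')-Y'\theta(Y)-\theta([Y,Y'])=\theta([Y,Y']),
$$
which vanishes at $o$. Such fields span $T_oF$. By invariance and transitivity, $\theta$ is closed on every fibre.

Integrate $\theta$ along the fibres, starting from a smooth section of $\pi$. This gives a smooth map $z:E\to\mathbb R^{n'}$ whose differential along the fibres is $\theta$. By (5.2), the functions $V_0z-A'z$ and $V_iz$, $i\ge1$, are constant on fibres. Thus $z$ is a further block of the cascade, and $(\pi,z)$ is a submersion.

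It remains to check surjectivity. The elements of $\mathcal D_0$ that preserve a fibre act transitively on it and change $z$ there by constants. So the image of that fibre under $z$ is an open coset of a subgroup of $\mathbb R^{n'}$, and hence all of $\mathbb R^{n'}$. This completes the induction.

*(iii)⇒(i).* In cascade coordinates, every matrix in $H_T(x,x)$ is block triangular with diagonal blocks $e^{TA_j}$. Thus $\Delta$ is the constant $\prod_j\det(e^{TA_j}-I)$, which is nonzero by (4.6). Block $j$ of $\phi_T(z)$ is $e^{TA_j}z^j$ plus a function of the earlier blocks, so $\phi_T$ has exactly one fixed point. Condition (d) holds with $\chi=1$, and Theorem 4.4 applies. ∎

For analytic coefficients, (4.9) turns Theorem 5.3 into a test at a single point: *a periodic Markov field exists exactly when every field in $\mathfrak h$ that vanishes at $o$ has nilpotent linearization there.* For the linear equations of [16], the algebra $\mathfrak h$ is finite-dimensional and the test is a finite computation.

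For example, take $V_0(x)=-x$ and $V_1=(1,0)$ in the plane. With either the shear $V_2=(0,x_1)$ or the rotation $V_2=(-x_2,x_1)$, the noise is non-commuting, (H1)–(H3) hold, and the periodic solution is unique. The shear gives a cascade and hence a Markov field. The rotation vanishes at the origin with eigenvalues $\pm i$, so its periodic solution is not a Markov field.

## 6. Conclusion

Under (H1)–(H3), we have characterized the uniquely solvable stochastic boundary value problems whose path densities have a nearest-neighbour product form. The boundary condition contributes one determinant to the density, and this determinant can be distributed over the time steps exactly when it transforms by a character of the holonomy group. Otherwise no product rule converges to the right grid laws in total variation.

For periodic problems on simply connected state spaces, a product rule exists only when a change of variables reduces the problem to a sequence of linear ones. The criterion does not cover redundant noise, equations violating (H2) or (H3), or problems that are never uniquely solvable. The two-branch example in Section 4 shows that in the last case Markov fields can arise by a different mechanism.

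## References

[1] A. Alabert, M. Ferrante, and D. Nualart, *Markov field property of stochastic differential equations*, Ann. Probab., 23 (1995), pp. 1262–1288.

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[3] G. Ben Arous and R. Léandre, *Décroissance exponentielle du noyau de la chaleur sur la diagonale (II)*, Probab. Theory Related Fields, 90 (1991), pp. 377–402.

[4] M. Ferrante, *Triangular stochastic differential equations with boundary conditions*, Rend. Sem. Mat. Univ. Padova, 90 (1993), pp. 159–188.

[5] M. Ferrante and D. Nualart, *Markov field property for stochastic differential equations with boundary conditions*, Stochastics Stochastics Rep., 55 (1995), pp. 55–69.

[6] M. Ferrante and D. Nualart, *An example of a non-Markovian stochastic two-point boundary value problem*, Bernoulli, 3 (1997), pp. 371–386.

[7] L. Hörmander, *Hypoelliptic second order differential equations*, Acta Math., 119 (1967), pp. 147–171.

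[8] J. E. Humphreys, *Linear Algebraic Groups*, Springer, 1975.

[9] N. Jacobson, *A note on automorphisms and derivations of Lie algebras*, Proc. Amer. Math. Soc., 6 (1955), pp. 281–283.

[10] N. Jacobson, *Lie Algebras*, Interscience, 1962.

[11] V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, 1997.

[12] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[13] S. Kusuoka and D. Stroock, *Applications of the Malliavin calculus, Part II*, J. Fac. Sci. Univ. Tokyo Sect. IA Math., 32 (1985), pp. 1–76.

[14] A. G. Mahmutoglu, A. T. Erdogan, and A. Demir, *Random input sampling for complex models using Markov chain Monte Carlo*, arXiv:1211.4706, 2012.

[15] D. Nualart and E. Pardoux, *Boundary value problems for stochastic differential equations*, Ann. Probab., 19 (1991), pp. 1118–1144.

[16] D. Ocone and E. Pardoux, *Linear stochastic differential equations with boundary conditions*, Probab. Theory Related Fields, 82 (1989), pp. 489–526.

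[17] D. W. Stroock and S. R. S. Varadhan, *On the support of diffusion processes with applications to the strong maximum principle*, Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol. III, 1972, pp. 333–359.

[18] H. J. Sussmann and V. Jurdjevic, *Controllability of nonlinear systems*, J. Differential Equations, 12 (1972), pp. 95–116.

[19] R. J. Zimmer, *Ergodic Theory and Semisimple Groups*, Birkhäuser, 1984.

[20] *Stochastic differential equations with coupled boundary conditions: solution paths, conditioned laws and their simulation*, preprint, arXiv:2612.48303.
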